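# A Primal-Dual Infeasible Interior-Point LP Algorithm Based on One Fixed Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear program $\min\{c^Tx: Ax=b,\ x\ge0\}$, where $A\in\mathbb R^{m\times n}$ has full row rank and an optimal solution exists. Monteiro and O'Neal showed that, from a sufficiently large starting point, the duality gap and the residuals can be reduced by a factor $\epsilon$ with $\mathcal O(n^2\varphi_A\log(n\varphi_A)\log\epsilon^{-1})$ conjugate gradient iterations in total, where $\varphi_A$ is a condition number of $A$. Their preconditioner is rebuilt $\mathcal O(n^2\log\epsilon^{-1})$ times.

Under the same assumptions, and with $x^0,s^0$ multiples of the all-ones vector, we obtain the same guarantee with $\mathcal O(\bar\chi_A\log^2(n/\epsilon))$ inner iterations in total, where $\bar\chi_A\le\varphi_A$. The only preconditioner is a Cholesky factor of $AA^T$. Thus the factor $n^2$ is traded for a second logarithm. Other starting points change only the argument of the logarithm. The algorithm is deterministic, is analyzed in exact arithmetic, and need not know $\bar\chi_A$.

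Given a bound $a\ge\|A\|$ and a small tolerance in the primal residual, it also runs without any factorization. It then uses $\mathcal O(a\chi_A\log^2(n/\epsilon))$ products with $A$ and $A^T$, where $\chi_A$ is the largest norm of a basis inverse. For large $n$ and small $\epsilon$, this is optimal up to one logarithmic factor among deterministic methods that access $A$ only through such products.

**Keywords:** Linear programming, interior-point methods, iterative methods, condition number, preconditioning, iterative refinement, network flow problems.

**AMS subject classification:** 65F35, 90C05, 90C35, 90C51.

## 1 Introduction

We are concerned with the linear programming (LP) problem

$$\min\{c^Tx: Ax=b,\ x\ge 0\}\tag{1}$$

and its dual

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{2}$$

where $A\in\mathbb R^{m\times n}$. An *iterative* interior-point (IP) method solves its subproblems by multiplying vectors by a preconditioned version of $A$ and by its transpose. Each such pair of multiplications is an *inner iteration*. The cost of the method is governed by the total number of inner iterations and by the number of preconditioners that must be built.

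Monteiro and O'Neal [16] bounded both quantities in terms of $A$ and the accuracy alone. The relevant condition numbers are

$$\varphi_A:=\max_B\|B^{-1}A\|_F,\qquad \bar\chi_A:=\max_B\|B^{-1}A\|,\qquad \chi_A:=\max_B\|B^{-1}\|,$$

where $B$ ranges over the bases of $A$ (see [16, 18]). Their long-step infeasible method takes $\mathcal O(n^2\log\epsilon^{-1})$ outer iterations. Each one builds a maximum weight basis preconditioner and performs $\mathcal O(\varphi_A\log(n\varphi_A))$ conjugate gradient (CG) iterations.

We show that, up to logarithmic factors, the whole problem can be solved within their bound for a *single* outer iteration. Suppose that their assumptions hold and that $x^0,s^0$ are multiples of the all-ones vector. Then our algorithm reaches the same accuracy, in the same neighborhood of the central path, after

$$\mathcal O\big(\bar\chi_A\log^2(n/\epsilon)\big)$$

inner iterations, and it never updates its preconditioner. The algorithm differs from theirs in that it computes no Newton directions. The price is the second logarithm. For $\epsilon\le1/n$, the bound improves by a factor of order at least $n^2/\log\epsilon^{-1}$, but the bound of [16] may be smaller once $\log\epsilon^{-1}$ exceeds $n^2$.

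Later work on IP methods has improved the outer and inner counts separately. Iida and Yamashita [12] lowered the factor $n^2$ to $n^{3/2}$, and Dexter et al. [9] obtained $\sqrt n$ from a feasible start. Chowdhury et al. [6] need only $\mathcal O(\log n)$ inner iterations per outer iteration, but compute a new sketching preconditioner each time. Jiang, Kyng and Zöcklein [13] need only logarithmically many outer iterations, each of which inverts a new matrix, and thereby solve LPs in essentially matrix multiplication time. We do not improve that running time for dense or ill-conditioned $A$. Our gain is in the setting where the matrix is factored once or not at all.

That setting is the domain of first-order methods. The linear rates known for restarted primal-dual methods depend on $b$ and $c$ as well as on $A$ [2, 11]. The closest result to ours, and the best we know whose polynomial part depends only on $A$, is due to Cole, Hertrich, Tao and Végh [7]. For LPs with bounded variables they use

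$$\mathcal O\big(n^{3/2}m^2\|A\|_1^2\,\bar\kappa^3\big)$$

gradient steps times the cube of a logarithm. Here $\|A\|_1$ is the largest absolute column sum, and $\bar\kappa$ is the max circuit imbalance of $[A,\,-I]$, which bounds every entry of every $B^{-1}$. Without any factorization, and given $a\ge\|A\|$, our count is $\mathcal O(a\chi_A)$ times the square of a logarithm. Even the crude choice $a=\sqrt n\|A\|_1$ gives $a\chi_A\le n^{1/2}m\|A\|_1\bar\kappa$.

Several of our tools are known. The inner iteration is the primal-dual hybrid gradient (PDHG) step of Chambolle and Pock [4]. Zhou, Cipolla and Vuong [20] applied it to the logarithmic barrier problem, and Lu and Yang [15] combined it with Halpern's iteration for LP. The idea of refining the primal and dual sides in nested loops appears in double scaling for network flows [1] and in the proximity-based LP algorithms of [7, 8]. Our contribution is a refinement scheme that squares the relative error with four calls to a solver. Because it loses no dimension factor and pays for the condition number only once, it yields the bounds above.

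The paper is organized as follows. Section 1.1 fixes notation. Section 2.1 gives the assumptions and recalls the result of [16]. Section 2.2 discusses preconditioners and a sensitivity bound, and Section 2.3 builds the iterative solver. Section 2.4 contains the algorithm and the main theorem, and Section 2.5 treats network flows. The remaining proofs are in Section 3, and Section 4 concludes.

### 1.1 Terminology and Notation

We write $\mathbb R^n_{++}$ for the set of positive vectors and $e$ for the vector of ones. The product $x\circ s$, the inverse $x^{-1}$, square roots, absolute values and inequalities of vectors are componentwise. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm, and $\|\cdot\|_F$ denotes the Frobenius norm. A *basis* of $A$ is a nonsingular $m\times m$ submatrix $B=A_{\mathcal B}$, with column index set $\mathcal B$. The number of nonzero entries of $A$ is $\operatorname{nnz}(A)$. A *flop* is an exact arithmetic operation, comparison or square root.

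## 2 Main Results

This section describes the algorithm and states its complexity. Short proofs are given immediately, and the others are deferred to Section 3.

### 2.1 Preliminaries and Motivation

For $w=(x,s,y)$, let

$$\mu:=x^Ts/n,\qquad r_p:=Ax-b,\qquad r_d:=A^Ty+s-c,\qquad r:=(r_p,r_d).$$

Let $w^0=(x^0,s^0,y^0)\in\mathbb R^{2n}_{++}\times\mathbb R^m$ be the starting point, with corresponding values $\mu_0$ and $r^0$. We make the following assumptions throughout.

**Assumption 1** *The rank of $A$ is $m$.*

**Assumption 2** *Problems (1) and (2) have a primal-dual optimal solution $\bar w=(\bar x,\bar s,\bar y)$.*

**Assumption 3** *A number $\rho\ge1$ is given such that $\bar x\le\rho x^0$, $\bar s\le\rho s^0$ and $|c-A^Ty^0|\le\rho s^0$.*

The case $\rho=1$ is the condition under which [16] bounds its outer and inner iterations. For $\gamma\in(0,1)$, the neighborhood used there is

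$$\mathcal N(\gamma):=\Big\{w\in\mathbb R^{2n}_{++}\times\mathbb R^m:\ x\circ s\ge(1-\gamma)\mu e,\ \ \|r\|\le\frac{\mu}{\mu_0}\|r^0\|\Big\}.$$

**Theorem 2.1 ([16, Corollary 2.5 and Theorem 2.6])** *Let $\rho=1$ and $w^0\in\mathcal N(\gamma)$, and let $\gamma$ and the bounds on the centering parameter be fixed. Algorithm IIP-IS of [16] finds $w\in\mathcal N(\gamma)$ with $\mu\le\epsilon\mu_0$ and $\|r\|\le\epsilon\|r^0\|$ in $\mathcal O(n^2\log\epsilon^{-1})$ outer iterations. Each of them builds one preconditioner and takes $\mathcal O(\varphi_A\log(n\varphi_A))$ CG iterations.*

We aim directly at a final point instead of following the central path to it. Given $\epsilon\in(0,1)$, put

$$\eta:=\epsilon/4,\qquad \nu:=\epsilon\mu_0/2.$$

Our target is the solution of

$$r(w)=\eta r^0,\qquad x\circ s=\nu e,\qquad (x,s)>0.\tag{3}$$

This system becomes ill-conditioned as $\nu$ decreases, since $x$ may be very sensitive to $c$, and $y$ to $b$. However, the sensitivity of $x$ to $b$, and that of $y$ to $c$, are bounded in terms of $A$ alone. The algorithm is arranged so that only these two sensitivities matter.

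### 2.2 Preconditioner

We call a nonsingular matrix $T\in\mathbb R^{m\times m}$ *admissible* if $\|TA\|\le1$. For such a matrix, define

$$G:=TA,\qquad \kappa=\kappa_T:=\max_B\|(TB)^{-1}\|.$$

Since $\|TB\|\le1$, we have $\kappa\ge1$.

**Proposition 2.2** *The following preconditioners are admissible.*

*(a) $T=C^{-1}$, where $AA^T=CC^T$. In this case $\kappa_T=\bar\chi_A\le\varphi_A$.*

*(b) $T=I/a$, where $a\ge\|A\|$. In this case $\kappa_T=a\chi_A$.*

*(c) $T=B_0^{-1}/\|B_0^{-1}A\|_F$, where $B_0$ is any basis. In this case $\kappa_T\le\varphi_A\bar\chi_A$.*

**Proof:** In (a) we have $GG^T=I$, so $\|(TB)^{-1}\|=\|(TB)^{-1}G\|=\|B^{-1}A\|$. Part (b) is immediate. Part (c) holds because $B^{-1}B_0$ is a submatrix of $B^{-1}A$. ∎

Fix an admissible $T$ and $\nu>0$. For data $(g,h)\in\mathbb R^m\times\mathbb R^n$, consider the *centering system*

$$Gx=g,\qquad G^Tu+\nu x^{-1}=h,\qquad x>0.\tag{4}$$

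Call $(g,h)$ *regular* if $g\in G(\mathbb R^n_{++})$ and $h\in G^T(\mathbb R^m)+\mathbb R^n_{++}$. These are separate conditions on $g$ and on $h$. A strictly feasible primal-dual pair with a full row rank matrix has a unique central path point for each positive parameter [19, Chapter 2]. Hence, for regular data, (4) has a unique solution, which we denote by $(x(g,h),u(g,h))$.

The next lemma is a barrier analogue of the standard proximity bounds for LP (see [8]). It is proved in Section 3.1.

**Lemma 2.3** *If $(g,h)$ and $(g',h')$ are regular, then so are $(g',h)$ and $(g,h')$, and*

$$\|x(g,h)-x(g',h)\|\le\kappa\|g-g'\|,\qquad \|u(g,h)-u(g,h')\|\le\kappa\|h-h'\|.$$

### 2.3 Iteration Complexity for the Iterative Solver

Let $K$ be a positive integer, which serves as an estimate of $\kappa$. Every procedure in this subsection takes an input $(g,h;x^c,u^c;R_p,R_d)$, with $(x^c,u^c)\in\mathbb R^n\times\mathbb R^m$ and $R_p,R_d>0$. It returns a pair $(x,u)$ with $x>0$. The input is *valid* if $(g,h)$ is regular and

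$$\|x(g,h)-x^c\|\le R_p,\qquad \|u(g,h)-u^c\|\le R_d.$$

A procedure is *$(\alpha,\beta)$-accurate* if, on every valid input, its output satisfies

$$\|Gx-g\|\le\frac{\alpha R_p}{K},\qquad \|G^Tu+\nu x^{-1}-h\|\le\frac{\beta R_d}{K}.\tag{5}$$

We start with a procedure of constant accuracy. Set $\tau:=R_p/(2R_d)$ and $\sigma:=R_d/(2R_p)$. Define $\Phi(x,u)=(x^+,u^+)$ on $\mathbb R^n\times\mathbb R^m$ by

$$v:=x+\tau(G^Tu-h),\qquad x^+:=\frac{v+\sqrt{v\circ v+4\tau\nu e}}{2},\qquad u^+:=u-\sigma\big(G(2x^+-x)-g\big).\tag{6}$$

Note that $x^+>0$. One evaluation of $\Phi$ is an *inner iteration*. It costs one product with $G$, one product with $G^T$, and $\mathcal O(n)$ further flops.

**Procedure $\mathcal P_0$**

1. Set $N:=198K$ and $z^0:=(x^c,u^c)$.
2. For $j=0,\dots,N-2$, set $z^{j+1}:=\frac1{j+2}z^0+\frac{j+1}{j+2}\Phi(z^j)$.
3. Return $\Phi(z^{N-1})$.

The following lemma is also proved in Section 3.1.

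**Lemma 2.4** *Procedure $\mathcal P_0$ is $(1/18,1/18)$-accurate.*

We next give two ways of improving a procedure $\mathcal P$. Each calls $\mathcal P$ twice. Before the second call, one of the two residuals is absorbed into the data, so that the radius on the other side can be reduced.

**Procedure $\operatorname{Primal}(\mathcal P,\alpha)$**

1. Compute $(x^1,u^1):=\mathcal P(g,h;x^c,u^c;R_p,R_d)$ and $h^1:=G^Tu^1+\nu(x^1)^{-1}$.
2. Return $\mathcal P(g,h^1;x^1,u^c;\alpha R_p,2R_d)$.

**Procedure $\operatorname{Dual}(\mathcal P,\beta)$**

1. Compute $(x^1,u^1):=\mathcal P(g,h;x^c,u^c;R_p,R_d)$ and $g^1:=Gx^1$.
2. Return $\mathcal P(g^1,h;x^c,u^1;2R_p,\beta R_d)$.

**Lemma 2.5** *Let $K\ge\kappa$, and let $\mathcal P$ be $(\alpha,\beta)$-accurate with $\alpha,\beta\in(0,1]$. Then $\operatorname{Primal}(\mathcal P,\alpha)$ is $(\alpha^2,3\beta)$-accurate, and $\operatorname{Dual}(\mathcal P,\beta)$ is $(3\alpha,\beta^2)$-accurate.*

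The proof is in Section 3.1. Now define, for $j\ge0$,

$$\delta_j:=\tfrac19\,2^{-2^j},\qquad \mathcal P_{j+1}:=\operatorname{Dual}\big(\operatorname{Primal}(\mathcal P_j,\delta_j),\,3\delta_j\big).$$

**Theorem 2.6** *On any input, $\mathcal P_j$ makes $4^j$ calls to $\mathcal P_0$, and hence performs $198K\cdot4^j$ inner iterations. If $K\ge\kappa$, then $\mathcal P_j$ is $(\delta_j,\delta_j)$-accurate.*

**Proof:** The count follows from the definitions. Since $\delta_0=1/18$, Lemma 2.4 gives the accuracy for $j=0$. Suppose that $\mathcal P_j$ is $(\delta_j,\delta_j)$-accurate. By Lemma 2.5, $\operatorname{Primal}(\mathcal P_j,\delta_j)$ is $(\delta_j^2,3\delta_j)$-accurate. By the same lemma, $\mathcal P_{j+1}$ is $(3\delta_j^2,9\delta_j^2)$-accurate. Finally, $9\delta_j^2=\delta_{j+1}$. ∎

Neither the count nor the accuracy depends on $\nu$, $g$ or $h$.

### 2.4 The Iterative IP Algorithm

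The substitution $y=y^0+T^Tu$ turns (3) into the centering system (4) with

$$g:=T(b+\eta r_p^0),\qquad h:=(1-\eta)(c-A^Ty^0)+\eta s^0.\tag{7}$$

Let $\xi:=\min_ix_i^0$ and $\zeta:=\min_is_i^0$, and define

$$\Gamma:=\frac{\mu_0}{\xi\zeta},\qquad \omega_p:=\frac{9\rho n\mu_0}{\zeta},\qquad \omega_d:=\frac{9\rho n\mu_0}{\xi},\qquad L:=\log_2\frac{(36\rho n)^2\,\Gamma}{\gamma\epsilon}.\tag{8}$$

We have $\Gamma\ge1$, with equality when $x^0$ and $s^0$ are multiples of $e$.

As in [16], we remove the remaining error in the primal equations by a correction. It uses a fixed matrix $V\in\mathbb R^{n\times m}$ with $GV=I$ and $\|V\|\le\kappa$. For any one basis $B$, we may take $(TB)^{-1}$ padded with zero rows. In case (a) of Proposition 2.2, we may simply take $V=G^T$.

**Algorithm IIP-FP** (fixed preconditioner)

1. **Start:** Let $\epsilon,\gamma\in(0,1)$, $w^0$, $\rho$, $T$ and $V$ be given. Compute (7) and (8), and set $J:=\lceil\log_2L\rceil$.
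2. **For** $K=1,2,4,\dots$ **do**

   (a) Compute $(\hat x,\hat u):=\mathcal P_J(g,h;0,0;\omega_p,2K\omega_d)$.

   (b) Set $x:=\hat x-V(G\hat x-g)$, $\ s:=h-G^T\hat u$ and $\ y:=y^0+T^T\hat u$.

   (c) If $(x,s)>0$ and $\|x\circ s-\nu e\|_\infty\le\gamma\nu/2$, return $w=(x,s,y)$.

   **end** (for)

Our main result is proved in Section 3.2.

**Theorem 2.7** *Suppose that Assumptions 1–3 hold and that $T$ is admissible. Then Algorithm IIP-FP returns a point $w\in\mathcal N(\gamma)$ with*

$$\mu\le\epsilon\mu_0\qquad\text{and}\qquad r=(\epsilon/4)\,r^0$$

*after at most $3168\,\kappa_TL^2$ inner iterations in total. Altogether it uses $\mathcal O(\kappa_TL^2)$ products with $G$ and $G^T$, at most $2+\log_2\kappa_T$ products with $V$, and $\mathcal O(n\kappa_TL^2)$ further flops after step 1. Its working storage is $\mathcal O(n\log L)$ numbers.*

If we regard each call to $\mathcal P_0$ as an outer iteration, a pass through step 2 consists of $\mathcal O(L^2)$ outer iterations, with $\mathcal O(\kappa_T)$ inner iterations each. Proposition 2.2(a) gives the direct counterpart of Theorem 2.1.

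**Corollary 2.8** *Let $\rho=1$, let $\gamma$ be fixed, let $\epsilon\le1/2$, and let $x^0,s^0$ be multiples of $e$. After one Cholesky factorization of $AA^T$, a point $w\in\mathcal N(\gamma)$ with $\mu\le\epsilon\mu_0$ and $\|r\|\le\epsilon\|r^0\|$ is found in $\mathcal O(\bar\chi_A\log^2(n/\epsilon))$ inner iterations. The total number of flops is*

$$\mathcal O\big(m^2n+mn\bar\chi_A\log^2(n/\epsilon)\big).$$

For comparison, [16] charges $\mathcal O(m^2n+mn\varphi_A\log(n\varphi_A))$ flops for each of its outer iterations.

If the primal residual need not be an exact multiple of $r_p^0$, all factorizations can be avoided.

**Corollary 2.9** *Suppose that Assumptions 1–3 hold and that $a\ge\|A\|$ is given. Run Algorithm IIP-FP with $T=I/a$, with $x:=\hat x$ in step (b), and with the additional test $\|G\hat x-g\|\le\epsilon\xi$ in step (c). Its output satisfies $(x,s)>0$ and*

$$x\circ s\ge(1-\gamma)\mu e,\qquad \mu\le\epsilon\mu_0,\qquad r_d=\tfrac\epsilon4r_d^0,\qquad \|r_p-\tfrac\epsilon4r_p^0\|\le\epsilon a\xi.$$

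*It uses $\mathcal O(a\chi_AL^2)$ products with $A$ and $A^T$, and $\mathcal O((\operatorname{nnz}(A)+n)\,a\chi_AL^2)$ flops in total.*

The linear dependence on the condition number in Corollary 2.9 cannot be improved. This follows by adapting Nemirovsky's lower bound for linear equations [17], and we give the details in Section 3.3.

**Proposition 2.10** *Let $m=n$ be even and let $\theta>1$. Consider the instances with $\|A\|\le1$, $\chi_A\le\theta$, $c=0$ and $w^0=(2\theta e,e,0)$ that satisfy Assumptions 1–3 with $\rho=1$. Suppose that a deterministic algorithm accesses $A$ only through at most $t$ products with $A$ or $A^T$, and returns $x$ with $\|Ax-b\|\le3\epsilon\theta\sqrt n$ on every such instance. Then*

$$t+2\ \ge\ \min\Big\{\frac n2,\ \frac{\theta-1}{2}\ln\frac1{3\epsilon\theta^2\sqrt n}\Big\}.$$

On these instances $\Gamma=1$ and $\|r_p^0\|\le\|x^0-\bar x\|\le2\theta\sqrt n$. Hence the output of Corollary 2.9 with $a=1$ has the required accuracy. Let $\gamma$ be fixed, $\theta\ge2$, $\epsilon\le(n\theta)^{-3}$ and $n\ge\theta\ln\epsilon^{-1}$. Then the lower bound is $\Omega(\theta\log\epsilon^{-1})$, while our upper bound is $\mathcal O(\theta\log^2\epsilon^{-1})$.

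### 2.5 Application to Network Flows

Let $A$ be obtained from the node-arc incidence matrix of a connected loopless digraph with $m+1$ nodes and $n$ arcs by deleting one row. Let $d_i$ be the degree of node $i$, and let $T$ be diagonal with entries $(2d_i)^{-1/2}$. Assigning the value zero to the deleted node, we have

$$\|A^Ty\|^2=\sum_{\text{arcs }(i,j)}(y_i-y_j)^2\le2\sum_id_iy_i^2,$$

so $T$ is admissible. By total unimodularity, each $B^{-1}$ has entries in $\{0,\pm1\}$. Therefore

$$\|(TB)^{-1}\|^2\le\|B^{-1}T^{-1}\|_F^2\le m\sum_i2d_i\le4mn,$$

and so $\kappa_T\le2\sqrt{mn}$.

Products with $G$ and $G^T$ take $\mathcal O(n)$ flops. So do products with $V$, if $V$ is defined by any spanning tree. Theorem 2.7 then gives $\mathcal O(m^{1/2}n^{3/2}L^2)$ flops for the entire run, whereas [16] obtains $\mathcal O(m^{1/2}n^{3/2}\log n)$ flops per outer iteration. Specialized algorithms for integral data [5] are asymptotically faster than both.

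More generally, $\chi_A\le m$ for every totally unimodular $A$. For this class, Corollary 2.9 needs $\mathcal O(amL^2)$ products and no factorization.

## 3 Technical Results

Section 3.1 proves Lemmas 2.3–2.5. Section 3.2 proves Theorem 2.7 and Corollary 2.9, and Section 3.3 proves Proposition 2.10.

### 3.1 Results for the Iterative Solver

We begin with a classical fact about weighted least squares (see [3]), whose short proof we include.

**Lemma 3.1** *For every positive diagonal matrix $E\in\mathbb R^{n\times n}$, we have $\|(GEG^T)^{-1}GE\|\le\kappa$.*

**Proof:** Let $f\in\mathbb R^n$ and $v=(GEG^T)^{-1}GEf$. Let $G^{(i)}$ be $G$ with its $i$th row replaced by $f^T$, and put $\pi_{\mathcal B}:=\prod_{j\in\mathcal B}E_{jj}$. By Cramer's rule and the Cauchy–Binet formula,

$$v_i=\frac{\det\big(GE(G^{(i)})^T\big)}{\det(GEG^T)}=\frac{\sum_{\mathcal B}\pi_{\mathcal B}\det(G_{\mathcal B})\det(G^{(i)}_{\mathcal B})}{\sum_{\mathcal B}\pi_{\mathcal B}\det(G_{\mathcal B})^2}.$$

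Only index sets of bases contribute to the sums. For these, $\det(G^{(i)}_{\mathcal B})=\det(G_{\mathcal B})\,(G_{\mathcal B}^{-T}f_{\mathcal B})_i$. Thus $v$ is a convex combination of the vectors $G_{\mathcal B}^{-T}f_{\mathcal B}$, each of which has norm at most $\kappa\|f\|$. ∎

**Proof of Lemma 2.3:** The mixed pairs are regular because regularity constrains the two components separately.

Consider the solutions $(x,u)$ and $(x',u')$ for any two regular data pairs. Write $\Delta x,\Delta u,\Delta g,\Delta h$ for the differences of the solutions and of the data. With $E:=\operatorname{Diag}(x\circ x')/\nu$, we have the identity $\nu x^{-1}-\nu(x')^{-1}=-E^{-1}\Delta x$. Subtracting the two systems therefore gives

$$G\Delta x=\Delta g,\qquad \Delta x=E(G^T\Delta u-\Delta h).$$

If $\Delta h=0$, these equations yield $\Delta x=EG^T(GEG^T)^{-1}\Delta g$. If $\Delta g=0$, they yield $\Delta u=(GEG^T)^{-1}GE\,\Delta h$. The two matrices are transposes of each other, so Lemma 3.1 gives both inequalities. ∎

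For Lemma 2.4 we use the following convergence rate of Halpern's iteration.

**Lemma 3.2 (Lieder [14])** *Let $\Phi$ be a nonexpansive map of a Hilbert space into itself, with a fixed point $z^*$. If $z^{j+1}=\frac1{j+2}z^0+\frac{j+1}{j+2}\Phi(z^j)$ for $j\ge0$, then*

$$\|z^j-\Phi(z^j)\|\le\frac{2\|z^0-z^*\|}{j+1}\qquad\text{for all }j\ge0.$$

**Proof of Lemma 2.4:** Consider a valid input, and let $z^*=(x(g,h),u(g,h))$. We use the proximal-point form of PDHG due to He and Yuan [10]. For $x>0$, define

$$F(x,u):=\begin{pmatrix}h-\nu x^{-1}-G^Tu\\ Gx-g\end{pmatrix},\qquad M:=\begin{pmatrix}\tau^{-1}I&G^T\\ G&\sigma^{-1}I\end{pmatrix}.$$

The vector $x^+$ in (6) is the unique positive solution of $x^+-\tau\nu(x^+)^{-1}=v$. This shows that $\Phi(z^*)=z^*$. Together with the formula for $u^+$, it also gives

$$F(\Phi(z))=M\big(z-\Phi(z)\big)\qquad\text{for all }z.\tag{9}$$

For $z=(x,u)$, put $\|z\|_R^2:=\|x\|^2/R_p^2+\|u\|^2/R_d^2$. Then $z^TMz=2R_pR_d\|z\|_R^2+2u^TGx$. Since $\|G\|\le1$, we have $2|u^TGx|\le R_pR_d\|z\|_R^2$, and hence

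$$R_pR_d\|z\|_R^2\ \le\ z^TMz\ \le\ 3R_pR_d\|z\|_R^2.\tag{10}$$

In particular, $\|z\|_M:=(z^TMz)^{1/2}$ is a Hilbert space norm.

The map $F$ is monotone, because

$$(z-z')^T\big(F(z)-F(z')\big)=\nu\sum_i\frac{(x_i-x_i')^2}{x_ix_i'}\ge0.$$

Apply this at the points $\Phi(z)$ and $\Phi(z')$, and use (9). With $d:=\Phi(z)-\Phi(z')$, we obtain $\|d\|_M^2\le d^TM(z-z')$. By the Cauchy–Schwarz inequality, $\Phi$ is nonexpansive in $\|\cdot\|_M$.

Let $f=(f_x,f_u):=z^{N-1}-\Phi(z^{N-1})$. Validity of the input gives $\|z^0-z^*\|_R\le\sqrt2$. Lemma 3.2 and (10) then imply $\|f\|_R\le2\sqrt6/N$. By (9), the output $(x,u)=\Phi(z^{N-1})$ satisfies

$$\begin{aligned}
\|Gx-g\|&=\|Gf_x+\sigma^{-1}f_u\|\le R_p\Big(\frac{\|f_x\|}{R_p}+\frac{2\|f_u\|}{R_d}\Big)\le\sqrt5\,R_p\|f\|_R,\\
\|G^Tu+\nu x^{-1}-h\|&=\|\tau^{-1}f_x+G^Tf_u\|\le R_d\Big(\frac{2\|f_x\|}{R_p}+\frac{\|f_u\|}{R_d}\Big)\le\sqrt5\,R_d\|f\|_R.
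\end{aligned}$$

Since $\sqrt5\,\|f\|_R\le2\sqrt{30}/N\le11/(198K)=1/(18K)$, the lemma follows. ∎

**Proof of Lemma 2.5:** Consider a valid input, and let $(x^1,u^1)$ be the result of the first call. Put $g^1:=Gx^1$ and $h^1:=G^Tu^1+\nu(x^1)^{-1}$. Then $(g^1,h^1)$ is regular, and $(x^1,u^1)$ is the exact solution for these data. By (5) and $K\ge\kappa$,

$$\kappa\|g^1-g\|\le K\|g^1-g\|\le\alpha R_p,\qquad \kappa\|h^1-h\|\le K\|h^1-h\|\le\beta R_d.\tag{11}$$

In $\operatorname{Primal}(\mathcal P,\alpha)$, the second call has the regular data $(g,h^1)$. We compare its primal solution with that for $(g^1,h^1)$, and its dual solution with that for $(g,h)$. Lemma 2.3 and (11) give

$$\begin{aligned}
\|x(g,h^1)-x^1\|&=\|x(g,h^1)-x(g^1,h^1)\|\le\alpha R_p,\\
\|u(g,h^1)-u^c\|&\le\|u(g,h^1)-u(g,h)\|+R_d\le(\beta+1)R_d\le2R_d.
\end{aligned}$$

Thus the second input is valid. Its output $(x,u)$ satisfies

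$$K\|Gx-g\|\le\alpha^2R_p,\qquad K\|G^Tu+\nu x^{-1}-h^1\|\le2\beta R_d.$$

By (11), the last inequality implies $K\|G^Tu+\nu x^{-1}-h\|\le3\beta R_d$. This proves the first claim.

In $\operatorname{Dual}(\mathcal P,\beta)$, the second call has the regular data $(g^1,h)$, and

$$\begin{aligned}
\|x(g^1,h)-x^c\|&\le\|x(g^1,h)-x(g,h)\|+R_p\le(\alpha+1)R_p\le2R_p,\\
\|u(g^1,h)-u^1\|&=\|u(g^1,h)-u(g^1,h^1)\|\le\beta R_d.
\end{aligned}$$

This input is also valid. Its output satisfies $K\|Gx-g^1\|\le2\alpha R_p$ and $K\|G^Tu+\nu x^{-1}-h\|\le\beta^2R_d$. By (11), $K\|Gx-g\|\le3\alpha R_p$, which proves the second claim. ∎

### 3.2 Convergence Results for Algorithm IIP-FP

Let $\tilde w:=\eta w^0+(1-\eta)\bar w$. Then

$$r(\tilde w)=\eta r^0,\qquad \tilde x\ge\eta x^0,\qquad \tilde s\ge\eta s^0,\qquad \tilde x^T\tilde s\le\rho\eta n\mu_0.\tag{12}$$

To verify the last inequality, note that for each $i$ either $\bar x_i=0$ or $\bar s_i=0$. In the first case, $\tilde x_i=\eta x_i^0$ and $\tilde s_i\le\rho s_i^0$, and the second case is symmetric. Relations (12) show in particular that the data (7) are regular.

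The next lemma bounds exact and approximate solutions of (3). It uses the same orthogonality argument as [16, Lemmas 3.1 and 3.2].

**Lemma 3.3** *Let $(\hat x,\hat s)>0$ satisfy $\hat x\circ\hat s=\nu e$. Suppose that some $w=(x,s,y)\in\mathbb R^{2n}\times\mathbb R^m$ satisfies*

$$r(w)=\eta r^0,\qquad \|\hat x-x\|\le\eta\xi/2,\qquad \|\hat s-s\|\le\eta\zeta/2.$$

*Then $\|\hat x\|\le\omega_p$ and $\|\hat s\|\le\omega_d$.*

**Proof:** Put $x':=\tilde x+\hat x-x$ and $s':=\tilde s+\hat s-s$. By (12), we have $\frac12\tilde x\le x'\le\frac32\tilde x$ and $\frac12\tilde s\le s'\le\frac32\tilde s$.

Since $r(w)=r(\tilde w)$, the vector $\hat x-x'=x-\tilde x$ lies in the null space of $A$, and $\hat s-s'=s-\tilde s$ lies in the range of $A^T$. These vectors are therefore orthogonal. Using $\nu=2\eta\mu_0$, we obtain

$$\frac\eta2\big(\zeta\|\hat x\|_1+\xi\|\hat s\|_1\big)\ \le\ \hat x^Ts'+\hat s^Tx'\ =\ n\nu+(x')^Ts'\ \le\ \Big(2+\frac94\rho\Big)\eta n\mu_0.$$

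Hence $\zeta\|\hat x\|_1+\xi\|\hat s\|_1\le9\rho n\mu_0$, and both bounds follow. ∎

**Lemma 3.4** *Consider a pass through step 2 with $K\ge\kappa$, and put $\hat s:=\nu\hat x^{-1}$. Then*

$$\|G\hat x-g\|\le\epsilon\xi,\qquad |x-\hat x|\le\frac\gamma8\,\hat x,\qquad |s-\hat s|\le\frac\gamma4\,\hat s.$$

**Proof:** We first check that the input in step (a) is valid. Let $x^*=x(g,h)$, $u^*=u(g,h)$ and $s^*=\nu(x^*)^{-1}$. Applying Lemma 3.3 to the exact solution of (3) gives $\|x^*\|\le\omega_p$ and $\|s^*\|\le\omega_d$.

By (7) and Assumption 3, $|h|\le\rho s^0$. Hence $\|h\|\le\rho\|s^0\|_1\le\rho n\mu_0/\xi\le\omega_d$. For the index set $\mathcal B$ of any basis, we have $u^*=G_{\mathcal B}^{-T}(h-s^*)_{\mathcal B}$. Therefore $\|u^*\|\le2\kappa\omega_d\le2K\omega_d$, and the input is valid.

Let $\delta:=2^{-L}$. Since $2^J\ge L$, we have $\delta_J\le\delta$. Theorem 2.6 now yields

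$$\|G\hat x-g\|\le\delta\omega_p/K,\qquad \|s-\hat s\|=\|G^T\hat u+\hat s-h\|\le2\delta\omega_d.$$

As $\|V\|\le K$, we also have $\|x-\hat x\|\le\delta\omega_p$. The definitions (8) give

$$\delta\omega_p\le\frac{\epsilon\xi}{144}\le\frac{\eta\xi}2,\qquad 2\delta\omega_d\le\frac{\epsilon\zeta}{72}\le\frac{\eta\zeta}2,\qquad \delta\omega_p\omega_d=\frac{\gamma\nu}8.$$

In particular, the first claim holds.

The point $w$ of step (b) satisfies $Gx=g$ and $G^T\hat u+s=h$, which means that $r(w)=\eta r^0$. Lemma 3.3 thus gives $\|\hat x\|\le\omega_p$ and $\|\hat s\|\le\omega_d$. Consequently, for each $i$,

$$\frac{|x_i-\hat x_i|}{\hat x_i}=\frac{|x_i-\hat x_i|\,\hat s_i}{\nu}\le\frac{\delta\omega_p\omega_d}{\nu}=\frac\gamma8,\qquad \frac{|s_i-\hat s_i|}{\hat s_i}=\frac{|s_i-\hat s_i|\,\hat x_i}{\nu}\le\frac\gamma4.\qquad∎$$

**Proof of Theorem 2.7:** For every $K$, the point in step (b) satisfies $r=\eta r^0$. Suppose that it passes the test in step (c). Then $|\mu-\nu|\le\gamma\nu/2$, so

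$$\eta\mu_0=\frac\nu2\le\mu\le\frac{3\nu}2\le\epsilon\mu_0,\qquad x\circ s\ge\frac{1-\gamma/2}{1+\gamma/2}\,\mu e\ge(1-\gamma)\mu e.$$

Hence any returned point lies in $\mathcal N(\gamma)$ and has the stated accuracy.

If $K\ge\kappa$, Lemma 3.4 shows that $(x,s)>0$ and that

$$\Big|\frac{x_is_i}\nu-1\Big|\le\frac\gamma8+\frac\gamma4+\frac{\gamma^2}{32}\le\frac\gamma2\qquad\text{for all }i.$$

The algorithm therefore stops no later than at $K=2^{\lceil\log_2\kappa\rceil}$. It makes at most $2+\log_2\kappa$ passes, and the values of $K$ in these passes sum to at most $4\kappa$. Since $4^J\le4L^2$, Theorem 2.6 bounds the number of inner iterations by

$$198\cdot4\kappa\cdot4L^2=3168\,\kappa L^2.$$

Outside $\mathcal P_0$, a pass performs $\mathcal O(4^J)$ products with $G$ or $G^T$, one product with $V$, and $\mathcal O(4^Jn)$ flops. Finally, the recursion has depth $\mathcal O(J)$ and stores $\mathcal O(n)$ numbers at each level. ∎

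**Proof of Corollary 2.9:** The vectors $\hat x$, $s$ and $y$ do not depend on $V$. We may therefore apply Lemma 3.4 with any valid choice of $V$, without computing it. For $K\ge\kappa$, the lemma gives $s>0$, $\|\hat x\circ s-\nu e\|_\infty\le\gamma\nu/4$ and $\|G\hat x-g\|\le\epsilon\xi$. Thus the modified test is passed.

The bounds on $\mu$ and $x\circ s$, and the operation counts, follow as in the previous proof, with $\kappa=a\chi_A$. Lastly, $r_d=\eta r_d^0$ by construction, and $r_p-\eta r_p^0=a(G\hat x-g)$. ∎

### 3.3 The Lower Bound

**Proof of Proposition 2.10:** If $2t+6>n$, then $t+2\ge n/2$ because $n$ is even, and we are done. Assume that $2t+6\le n$ and, without loss of generality, that the algorithm makes exactly $t$ products.

Let $\alpha:=(1+1/\theta)/2$ and $\beta:=(1-1/\theta)/2$. Let $H$ be the symmetric tridiagonal $n\times n$ matrix with zero diagonal and off-diagonal entries $\alpha,\beta,\alpha,\dots,\alpha$. It is the sum of $\alpha$ times a permutation matrix and a matrix of norm at most $\beta$. Hence $\|H\|\le1$ and $\|H^{-1}\|\le1/(\alpha-\beta)=\theta$.

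Let $z$ be the first column of $H^{-1}$. Its odd entries vanish, and its even entries are $z_{2j}=\alpha^{-1}(-\beta/\alpha)^{j-1}$. For an orthogonal matrix $Q=[q_1,\dots,q_n]$, set

$$A:=QHQ^T,\qquad b:=q_1+\theta Ae.$$

The unique solution of $Ax=b$ is $\bar x=Qz+\theta e$. Since $\|z\|\le\theta$, it satisfies $0\le\bar x\le2\theta e$. With $\bar s=0$ and $\bar y=0$, this instance belongs to the class in the proposition.

We choose $Q$ while the algorithm runs. Since $A$ is symmetric, all queries are products with $A$. Fix any unit vector $q_1$. At the $i$th query, the vectors $q_1,\dots,q_{2i-1}$ have already been chosen. Extend them to an orthonormal system $q_1,\dots,q_{2i+1}$ so that the query vector lies in the span of $q_1,\dots,q_{2i}$. Because $H$ is tridiagonal, the answer depends only on $q_1,\dots,q_{2i+1}$.

Use $e$ as the first query, which determines $b$, and then answer the $t$ queries of the algorithm. When it returns $x$, choose $q_{2t+4}$ so that $x-\theta e$ lies in the span of $q_1,\dots,q_{2t+4}$, and complete $Q$ arbitrarily. The component of $\bar x-x$ along $q_{2t+6}$ is then $z_{2t+6}$. Therefore

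$$\Big(\frac{\theta-1}{\theta+1}\Big)^{t+2}\le|z_{2t+6}|\le\|x-\bar x\|\le\theta\|Ax-b\|\le3\epsilon\theta^2\sqrt n.$$

Taking logarithms and using $\ln\frac{\theta+1}{\theta-1}\le\frac2{\theta-1}$ completes the proof. ∎

## 4 Concluding Remarks

Under Assumptions 1–3, the guarantee of [16] can be met with $\mathcal O(\bar\chi_AL^2)$ inner iterations and a preconditioner that depends only on $A$. The dimensions enter this count only through the condition number and the logarithm $L$. As in [16], the bound is not polynomial in general, since $\bar\chi_A$ can be exponentially large. Unlike the bound of [16], ours also depends logarithmically on the imbalance $\Gamma$ of the starting point.

Two questions remain open. First, Corollary 2.9 and Proposition 2.10 differ by one logarithmic factor. It arises because squaring the error takes four calls, and we do not know whether it can be removed while keeping the preconditioner fixed. Second, a basis factorization can be much sparser than a Cholesky factor of $AA^T$, but for a fixed basis Proposition 2.2(c) gives only $\mathcal O(\varphi_A\bar\chi_AL^2)$ inner iterations. It would be useful to know whether a few basis preconditioners suffice for a bound linear in $\varphi_A$.
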